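# Constant-Time Snapshots with Optimal Deterministic Reads on the Word RAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Ben-David, Blelloch, Fatourou, Ruppert and Sun showed how to snapshot a collection of CAS objects in constant time while keeping reads and CASes of the current state constant time. Reading an object in an old snapshot costs them $O(k)$ steps, where $k$ counts the object's updates since the snapshot. We reduce this to
$$O\left(1+\min\left\{\log_w k,\ \sqrt{\log k/\log\log k},\ \log\log\Delta\right\}\right),$$
where $w$ is the word size and $\Delta$ counts the snapshots taken in the meantime. All other operations remain constant time. The algorithm is deterministic, wait-free and linearizable. It uses single-word CAS on a word RAM with zero-initialized memory, word-sized counters and precomputed constants that depend only on $w$.

A slightly sharper form of the bound is optimal for all $k,\Delta\le 2^{w/4}$, among deterministic implementations whose other operations take $w^{O(1)}$ steps.

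When each of $p$ processes reads only its own latest snapshot, we also improve the best known read time from $O(\log p)$ to $O(\sqrt{\log p/\log\log p})$. For polylogarithmic $w\ge4\log p$, we obtain a tight bound of $\Theta(\log\log p)$.

## 1 Introduction

Long read-only queries on a concurrent data structure need a consistent view of memory that other processes keep changing. Snapshots provide such a view without stopping the updates. Their cost has three parts: taking the snapshot, updating memory, and reading from the snapshot.

Wei et al. [WBB+21] made the first two costs constant. In their interface, a *camera* is attached to any number of *versioned CAS objects*. The camera's `takeSnapshot` returns a handle. Each object supports `vRead` and `vCAS` on its current value, and `readSnapshot` for its value at a given handle. Their main theorem bounds `readSnapshot` by the number of updates since the snapshot, because the reader walks down a list of versions. A query that falls behind therefore pays more for each further read.

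We determine how small the third cost can be. Write $\log$ for $\log_2$, and let $\lg z=\log(z+2)$. For $k,\Delta\ge1$, define
$$\Phi(k,\Delta)=1+\min\left\{x,\ \frac{\lg y}{\lg(\lg y/\lg x)}\right\},\qquad x=\log_w k,\quad y=\log_w\Delta .$$
An argument equal to $0$ is read as $1$. In the word RAM model of Section 3, our implementation gives these guarantees.

1. Creating an object, `takeSnapshot`, `vRead` and `vCAS` take $O(1)$ steps in the worst case.
2. A `readSnapshot` that starts $k$ updates and $\Delta$ snapshots late takes $O(\Phi(k,\Delta))$ steps in the worst case. In particular, it takes $O(\log w)$ steps however old the snapshot is.
3. Each object and each successful `vCAS` accounts for $O(1)$ words, apart from memory reserved by operations in progress.
4. The only synchronization primitives are single-word read, write and CAS.

The difficulty is that fast integer search structures take a long time to build. An updater can spend only constant time on them, and it may stall after any step. A reader cannot wait or restart. We design a search structure whose construction is split into constant-size pieces and which never overwrites a cell that a reader might need. Each piece is committed by the same CAS that fixes a version's timestamp.

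***Multi-point Queries.*** The interface is unchanged, so the constructions of [WBB+21] for queues, lists and search trees still apply. Since $\Phi(k,\Delta)=O(1+k)$, their time bounds remain valid. In addition, a query of sequential cost $r$ now takes $O(r\log w)$ steps under any number of concurrent updates.

***Contributions.*** We prove the following, all in the model of Section 3.

- An implementation with the four guarantees above (Theorem 3).
- A matching $\Omega(\Phi(k,\Delta))$ lower bound for $k,\Delta\le2^{w/4}$. It covers deterministic implementations whose other operations take $w^{O(1)}$ steps (Theorem 9).
- Sublogarithmic reads when each process holds one snapshot, with bounded space if CAS objects have $O(w)$ bits (Theorem 10).
- An extension to arbitrary readable read-modify-write objects with constant-size state (Corollary 11).

The results are asymptotic. The constants are large, and we make no claim about practical speed.

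## 2 Related Work

Our starting point is [WBB+21]. We keep its camera and its idea that any process may help give a new version a timestamp.

Bashari and Woelfel [BW21] considered $p$ processes that each read their own latest snapshot. They obtained constant-time snapshots with $O(\log p)$ single-writer updates and snapshot reads. Bashari, Chan and Woelfel [BCW24] made updates constant time and allowed arbitrary read-modify-write components. Their snapshot reads take $O(\log p)$ steps, using CAS, fetch-and-increment, and $O(mp\log p)$ base objects for $m$ components.

Jayanti, Jayanti and Jayanti [JJJ24] achieved constant time for all operations with a single scanner. The archive of Jayanti and Jayanti [JJ25] permits many snapshots, with read time linear in the number of later snapshots. Sulimany, Cory and Petrank [SCP26] review these bounds and show that, under natural assumptions, reads of the current state cannot be invisible. We know of no earlier wait-free algorithm with many scanners, constant-time updates and snapshots, and sublogarithmic snapshot reads.

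In databases, skip pointers have been used to search version lists in logarithmic time [KKC+21]. In the sequential setting, our problem is that of a partially persistent array. Dietz [Die89] and Straka [Str13] gave persistent arrays with doubly logarithmic operations. Straka also derived a doubly logarithmic lower bound from predecessor search, and our reduction follows the same idea. Andersson and Thorup [AT07] gave sequential finger search in time $O(\sqrt{\log k/\log\log k})$ with constant-time finger updates. These sequential structures do not provide wait-free access.

The function $\Phi$ comes from the static predecessor trade-off of Pătraşcu and Thorup [PT06], whose structures have randomized construction. Lemma 6 is a deterministic version of their recursion, which builds on Beame and Fich [BF02]. Lemma 5 is an append-only case of dynamic fusion nodes [FW93, PT14], in the form that our readers need. Our lower bound uses the elimination lemmas of [PT06].

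We also use background rebuilding [OvL81], sampling [Wil83], and cooperative execution of published writes [Bar93]. What is new is attaining the static bound, measured only on the history *after* the snapshot, with wait-free constant-time updates.

## 3 Versioned CAS Objects with Indexed Histories

We use the specification of [WBB+21].

**Definition 1 (Camera and versioned CAS objects).** Every versioned CAS object $O$ holds a value and belongs to one camera.

- `vRead()` returns the value of $O$.
- `vCAS(a,b)` sets the value to $b$ and returns true if the value is $a$. Otherwise it returns false.
- The camera's `takeSnapshot()` returns a handle $\tau$. If $O$ existed when that call began, any later `readSnapshot(τ)` returns the value that $O$ held at that call.

***Model.*** There are $p$ asynchronous processes, which may crash. Each is a word RAM with $O(1)$ registers of $w$ bits and the usual arithmetic, shift and bitwise instructions, including multiplication and division. Shared memory supports single-word read, write and CAS. Every instruction, local or shared, counts as a step.

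Addresses and counters fit in a word, values occupy $O(1)$ words, and $w$ exceeds a fixed constant. The program may use a read-only table of $O(w)$ words that depends only on $w$.

Memory is initially zero. A process allocates a block of any size in $O(1)$ steps by advancing a pointer through its own address range. After a failed attempt at an update, it clears the $O(1)$ words it wrote there and gives back what that attempt allocated.

***The Function $\Phi$.*** This function is nondecreasing in both arguments, because $z/\lg z$ is increasing. Doubling or squaring an argument changes it by at most a constant factor. For $\Delta\le 2^w$,
$$\Phi(k,\Delta)=O\left(\min\left\{1+\log_w k,\ \lg\lg\Delta,\ \sqrt{\lg k/\lg\lg k}\right\}\right).\tag{1}$$
The first two bounds are immediate. For the third, let $L=\lg k$. If $\log w\ge\sqrt{L\lg L}$, then $x\le\sqrt{L/\lg L}$. Otherwise $\lg y=O(\sqrt{L\lg L})$ and $\lg x\le\lg L$, so the second term of the minimum defining $\Phi$ is $O(\sqrt{L/\lg L})$.

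For $k\ge\Delta$, the definition gives $\Phi(k,\Delta)=\Theta(\lg\log_w\Delta)$.

### 3.1 A Linearizable Implementation

Each object stores its history in the following sequential structure.

**Definition 2 (Stable index).** An *index* stores a list of (key, payload) pairs. Its state consists of a *root* of $O(1)$ words and some memory cells. The empty index has no cells.

- `Append(t,v)` requires $t$ to be at least the last key. It adds $(t,v)$ unless $t$ equals the last key.
- `Get(j)` returns the $j$th pair, or reports that there is none.
- `Search(τ)` returns one plus the number of keys that are at most $\tau$.

`Get` and `Search` are read-only. The index is *stable* if a cell that they can read in some state is never written by a later `Append`.

Thus an old root of a stable index still answers queries about the old list, even during later appends. Section 4 constructs the index that we use.

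***Wide Registers.*** A *wide register* holds $O(1)$ words and supports read and $\mathrm{CAS}(a,b)$ for $a\ne b$. We represent it by a pointer to an immutable record, with the null pointer representing zeros.

A wide CAS reads the pointer and fails if the record differs from $a$. Otherwise it tries to swing the pointer to a fresh copy of $b$. If this fails, the first swing after its read replaced $a$ by a different value, and we linearize the failure just after that swing. Both operations take $O(1)$ steps, and only a successful CAS consumes memory. We treat wide registers as atomic from now on.

***The Versioned CAS Object.*** An object has a wide register `H` with fields `(ver, val, old, pending, root, log)`. The first three are a version number, that version's value and the preceding value. The flag `pending` says that the version has no timestamp yet. The field `root` is the root of the index, and `log` lists the writes of the latest `Append`. Initially `H` holds version $0$, not pending, with the initial value, an empty index and an empty log.

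Each index cell is a wide register holding a word and a *stamp*. The stamp is the number of the version that last wrote the cell, initially $0$. The camera is a counter `clock`, initially $0$.

**Algorithm 1.**
```
 1 takeSnapshot():
 2   t = clock; CAS(clock, t, t+1); return t

 3 apply(rec):
 4   for (cell, before, after) in rec.log: CAS(cell, before, after)

 5 settle(rec):
 6   if not rec.pending: return
 7   apply(rec)
 8   t = clock
 9   simulate Append(t, rec.old) from rec.root, giving root', log';
       after each read of a cell, if H != rec: return
10   CAS(H, rec, (rec.ver, rec.val, rec.old, false, root', log'))

11 vRead():
12   rec = H; settle(rec); return rec.val

13 vCAS(a, b):
14   rec = H; settle(rec)
15   if rec.val != a: return false
16   if a == b: return true
17   now = H
18   ok = (now.ver == rec.ver) and
          CAS(H, now, (now.ver+1, b, a, true, now.root, now.log))
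19   settle(H); return ok

20 readSnapshot(τ):
21   rec = H; settle(rec)
22   now = H; apply(now)
23   j = Search(τ) from rec.root
24   if Get(j) from now.root is a pair (t, v) with t > τ: return v
25   return rec.val
```

***Helping.*** The simulation on Line 9 keeps its writes in a private buffer, and consults that buffer when reading. It reads each cell before first writing it. For each cell written, `log'` contains the address, the content first read, and the final word stamped with `rec.ver`. Many processes may simulate the same `Append`, and Line 10 selects one outcome.

A new timestamp is paired with the value that was *overwritten*. A reader therefore looks for the first key greater than its handle.

***Correctness.*** For a `readSnapshot` on $O$, consider the interval from the linearization of its `takeSnapshot` to its own first step. Let $k$ count the value-changing `vCAS` operations on $O$ linearized in this interval. Let $\Delta$ count the `takeSnapshot` operations linearized in it, including the original one.

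**Theorem 3.** *In the model above, Algorithm 1 with the index of Theorem 4 is a deterministic, linearizable implementation of camera and versioned CAS objects. Creation, `vRead`, `vCAS` and `takeSnapshot` take $O(1)$ steps, and `readSnapshot` takes $O(\Phi(k,\Delta))$ steps, all in the worst case. Apart from memory reserved by operations in progress, it uses $O(1)$ words per object and per successful `vCAS`.*

Appendix A gives the proof, using the following linearization points. Version $i\ge1$ is *installed* by a successful CAS on Line 18 and *settled* by a successful CAS on Line 10. Let $\lambda_i$ be the time at which the call that settles it executed Line 8. Let $\lambda_0$ be the creation time.

- The `vCAS` that installs version $i$ is linearized at $\lambda_i$, if that version is ever settled.
- Consider a `vRead`, or a `vCAS` returning on Line 15 or 16, that first reads version $i$. It is linearized at that read or just after $\lambda_i$, whichever is later.
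- A `vCAS` that first reads version $i$ and returns false on Line 19 is linearized just after $\lambda_{i+1}$.
- A `takeSnapshot` that reads $\tau$ and executes its CAS is linearized when the clock changes from $\tau$ to $\tau+1$.
- A `readSnapshot` is linearized at its last step.

## 4 Supporting Fast Searches with Constant-Time Appends

For `Search(τ)`, let $d$ be the number of keys greater than $\tau$. Let $D$ be the last key minus $\tau$, or $0$ if $d=0$. We say that an index has *cost* $u$ if it is deterministic and stable and satisfies the following.

- `Get` takes $O(1)$ steps and `Search` takes $O(\Phi(d,D))$ steps.
- Every `Append` takes $O(u)$ steps.
- The first $n$ appends allocate $O(un)$ words.

**Theorem 4.** *There is an index of cost $1$.*

We first obtain cost $w^{O(1)}$ and then reduce it. Put $f=\lfloor w^{1/10}\rfloor$. The *rank* of $z$ in a set is the number of elements that are at most $z$. The next two lemmas are proved in Appendix B.

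**Lemma 5.** *An increasing list of at most $f$ keys, accessible by position in constant time, has a summary of $O(1)$ words that supports rank queries in $O(1)$ steps. When a larger key is appended, the new summary can be computed in $O(1)$ steps.*

A search tree of degree $f$ with these summaries at its nodes is a static *fusion tree*. On $n$ sorted keys, it takes $O(n)$ steps to build and answers rank queries in $O(1+\log_w n)$ steps.

**Lemma 6.** *Given $n$ sorted, distinct keys of $\ell\le w$ bits, one can deterministically build a structure that answers rank queries in $O(\Phi(n,2^\ell))$ steps. The construction takes $n\,w^{O(1)}$ time and space.*

***Growing Arrays.*** We keep the pairs in an array that grows by doubling. While an array fills its second half, each append also copies two entries into an array of twice the capacity. The larger array takes over when the smaller is full. No cell is written twice, so this gives a stable constant-time `Get`, constant-time appends and linear space. Repeated keys are dropped by one comparison, and we ignore them below.

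**Lemma 7.** *There is an index of cost $w^{O(1)}$.*

*Proof.* For $0\le j<w$, the $r$th *block of level $j$* consists of positions $(r-1)2^j+1,\dots,r2^j$. Let $M$ be its last key. For each $\ell=1,\dots,w$, we build the structure of Lemma 6 on
$$\{M-t:\ t\text{ is a key of the block and }M-t<2^\ell\}.$$
Given $\tau<M$, take $\ell$ to be the bit length of $M-\tau$. The rank of $M-\tau-1$ is then the number of keys in the block that exceed $\tau$. Finding it takes $O(\Phi(2^j,M-\tau))$ steps.

Building a block takes $2^jw^{O(1)}$ steps. We spread them over appends $r2^j+1,\dots,(r+1)2^j$. Each level has at most one construction in progress. A table, used only by `Append`, holds its suspended registers and pointers to the level's last two finished blocks.

After $n$ appends, the finished blocks of level $j$ reach position
$$e_j=\max\{0,\ 2^j(\lfloor n/2^j\rfloor-1)\}.$$
We have $e_0=n-1$ and $e_j-e_{j+1}\in\{0,2^j,2^{j+1}\}$. The intervals $(e_{j+1},e_j]$ therefore partition positions $1,\dots,n-1$ into at most $2w$ finished blocks. Each chosen block of level $j$ is followed by at least $2^j$ keys.

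Every `Append` builds a directory in fresh memory, and the root points to it. The directory is a fusion tree on the last keys of the chosen blocks, together with their positions and pointers to their structures.

A search uses the directory to find, in $O(1)$ steps, the first block whose last key $M$ exceeds $\tau$. If there is none, a comparison with the $n$th key gives the answer. Otherwise it searches that block. Since $2^j\le d$ and $M-\tau\le D$, this takes $O(\Phi(d,D))$ steps.

Searches read only the growing array, a directory and finished blocks, so the index is stable. Each append takes $w^{O(1)}$ steps. The blocks started on one level are disjoint and lie within the first $n$ positions, so the total allocation is $nw^{O(1)}$. ∎

**Lemma 8.** *If $u\ge1$ and there is an index of cost $uf$, then there is an index of cost $u$.*

*Proof.* Divide the keys into consecutive groups of $f$. Keep the summary of the incomplete group in the root, and the summaries of complete groups in a growing array.

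The last key of each complete group is appended to an *inner* index of cost $uf$. This inner append runs in slices of $O(u)$ steps during the $f$ appends of the next group. The root holds its suspended registers, and also the inner root produced by the last completed inner append.

At most two groups are not represented in that inner root. One inner search and $O(1)$ comparisons find the first group whose last key exceeds $\tau$, if there is one. Its summary then gives the answer. The parameters of the inner search are at most $d$ and $D$, so the time is $O(\Phi(d,D))$.

Stability follows from that of the arrays and the inner index. In particular, a partly executed inner append writes no cell that can be read from an earlier inner root. The allocation is $O(n+uf\lfloor n/f\rfloor)=O(un)$. ∎

*Proof of Theorem 4.* Lemma 7 gives cost $f^c$ for a constant integer $c$. Apply Lemma 8 $c$ times. ∎

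## 5 A Matching Lower Bound

A lower bound must involve many objects, since with one object the handle could simply point to its value.

**Theorem 9.** *Fix a constant $c$, let $w$ be sufficiently large, and let $1\le k,\Delta\le2^{w/4}$. Consider a deterministic implementation of Definition 1 in which each step accesses $O(1)$ words, and handles and object references occupy $O(1)$ words. Suppose that creation, `vCAS` and `takeSnapshot` take at most $w^c$ steps in sequential executions.*

*Then there is a sequential execution with $\Delta$ objects, $\Delta$ snapshots and at most $k$ updates per object, after which some `readSnapshot` takes $\Omega(\Phi(k,\Delta))$ steps. If $\Delta\le p$, this holds even when a process may read only its own latest snapshot.*

No space restriction is needed. Appendix C gives the proof, which encodes one predecessor instance in the update times of each object.

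## 6 Extensions

***One Snapshot per Process.*** In the setting of [BW21, BCW24], the cost can be made independent of the snapshot's age, and memory can be reused. Let $\Psi=\Phi(p,2^w)$. By (1),
$$\Psi=O\left(\min\left\{1+\log_w p,\ \log w,\ \sqrt{\lg p/\lg\lg p}\right\}\right).$$

**Theorem 10.** *Suppose each of $p$ processes calls `readSnapshot` only with the handle of its own latest `takeSnapshot`. In the model of Section 3, a fixed set of $m$ objects has a deterministic, linearizable implementation in which `readSnapshot` takes $O(\Psi)$ steps and the other three operations take $O(1)$ steps. If CAS objects of $O(w)$ bits are available, $O(mp\Psi)$ of them suffice.*

Appendix D gives the proof. Compared with [BCW24], $\Psi$ replaces $\log p$ in both the read time and the number of base objects. If $4\log p\le w\le\log^{O(1)}p$, then $\Psi=O(\log\log p)$. Theorem 9 with $k=\Delta=p$ shows that this is optimal.

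***Other Read-Modify-Write Objects.*** The standard double refresh technique (see [Jay02]) removes the restriction to CAS.

**Corollary 11.** *The time bounds of Theorems 3 and 10, and the space bound of Theorem 10, extend to snapshots of arbitrary atomic, readable objects with $O(1)$-word state. Here $k$ counts the operations on the object that overlap the interval from the snapshot to the start of the read.*

*Proof.* Pair each object $A$ with a versioned CAS object $V$ holding a state of $A$ and a counter. A *refresh* reads $(s,c)$ from $V$, reads $s'$ from $A$, and calls `vCAS`$((s,c),(s',c+1))$. Every operation on the current state, including a read, is applied to $A$ and followed by two refreshes. Snapshot reads use $V$.

Because of the counter, each successful refresh reads $V$ after the previous successful `vCAS`. If both refreshes of an operation fail, another refresh succeeds during each of them. The later of these read $A$ after the operation was applied. So in all cases, some refresh reads $A$ after the operation is applied and succeeds before it returns.

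Linearize the operation at the `vCAS` of the first such refresh, breaking ties by the order of application to $A$. This preserves the order on $A$, and $V$ always holds the state produced by the operations linearized so far. Each operation causes at most two updates of $V$, which gives the bounds. ∎

## A Detailed Proof of Theorem 3

Objects share only the clock, and the linearization of `takeSnapshot` depends only on the clock. It therefore suffices to consider one object.

Let $\alpha_i$ and $\gamma_i$ be the times at which version $i$ is installed and settled, with $\gamma_0=\lambda_0$. An event that never occurs has time $\infty$. Let $v_i$ be the value of version $i$. For $i\ge1$, let $t_i$ be the clock value read at $\lambda_i$.

**Lemma 12.** *`H` passes through the records "version 0 settled", "version 1 pending", "version 1 settled", and so on. When `settle(rec)` returns, version `rec.ver` has been settled. Every settled version $i\ge1$ satisfies $\alpha_i<\lambda_i<\gamma_i<\alpha_{i+1}$.*

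*Proof.* We use induction on the execution. Line 10 replaces a pending record by a settled record of the same version. A call of `settle` on a pending record returns only after `H` has left that record, so the version has been settled by then.

On Line 18, if `now.ver` equals `rec.ver`, then `now` is settled, because it was read after Line 14. That CAS therefore replaces a settled record by the next pending one.

Finally, the call that settles version $i$ obtained the pending record before Line 8 and executes Line 10 afterwards. ∎

In particular, $t_1\le t_2\le\cdots$. Let $R_i$ and $L_i$ be the root and log stored at $\gamma_i$. Let $\mu_i$ be the cell contents, including stamps, obtained by performing the writes of $L_1,\dots,L_i$ in order.

**Lemma 13.** *For every settled version $i\ge1$:*

1. *Each simulation for version $i$ follows a prefix of a sequential `Append` from $(R_{i-1},\mu_{i-1})$. The state $(R_i,\mu_i)$ is the result of `Append`$(t_i,v_{i-1})$.*
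2. *At $\gamma_i$ the memory is $\mu_{i-1}$. Between $\gamma_i$ and $\gamma_{i+1}$, a cell can change only from its content in $\mu_{i-1}$ to its content in $\mu_i$.*
3. *Once an `apply` of $L_i$ has returned, each cell always holds its content in some $\mu_e$ with $e\ge i$. Until $\gamma_{i+1}$, the memory is then exactly $\mu_i$.*

*Proof.* We prove parts 1 and 2 and the last sentence of part 3 by induction on $i$. The memory is $\mu_0$ until $\gamma_1$, since no nonempty log has been published.

A simulation for version $i$ begins after its process has applied $L_{i-1}$. A read that passes the test on Line 9 occurred before $\gamma_i$, so it saw $\mu_{i-1}$. The result of any other read is discarded. Newly allocated cells are zero, because abandoned simulations never write to index cells. This proves part 1, and shows that the memory at $\gamma_i$ is $\mu_{i-1}$.

Before $\gamma_{i+1}$, only logs $L_j$ with $j\le i$ have been published. An entry of $L_j$ expects a stamp smaller than $j$. If $j<i$, its cell has stamp at least $j$ from $\gamma_i$ onwards, so its CAS fails. An entry of $L_i$ makes exactly the change allowed in part 2, unless that change has already been made. Hence a complete `apply` of $L_i$ before $\gamma_{i+1}$ leaves the memory equal to $\mu_i$.

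This completes the induction. The first sentence of part 3 now follows from part 2 for later versions. ∎

*Proof of Theorem 3.*

***Operations on the Current Value.*** Under the stated linearization, the value between $\lambda_i$ and $\lambda_{i+1}$ is $v_i$. Suppose an operation first reads version $i$ at time $s$. Then $s<\alpha_{i+1}$, and its first `settle` returns after $\lambda_i$. The later of $s$ and $\lambda_i$ thus lies within the operation and precedes $\lambda_{i+1}$. This justifies the responses on Lines 12, 15 and 16.

Now suppose a `vCAS(a,b)` reaches Line 19, so that $v_i=a\ne b$. Whether or not `ok` is true, version $i+1$ was installed after $s$ and before Line 19. By Lemma 12 it is settled before the operation returns, so $\lambda_{i+1}$ lies within the operation. If `ok` is true, the operation correctly changes $a$ to $b$ there. Otherwise it correctly fails just afterwards, since $v_{i+1}\ne v_i=a$.

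***Snapshots.*** A `takeSnapshot` returning $\tau$ sees the clock equal to $\tau$, and the clock exceeds $\tau$ after its CAS. Its linearization point therefore lies within its interval. For $e\ge1$, the time $\lambda_e$ precedes that point exactly when $t_e\le\tau$.

Consider a `readSnapshot(τ)` with `rec.ver` $=i$. Every later version is installed when the clock already exceeds $\tau$. So the correct response is $v_{e-1}$ for the least $e\le i$ with $t_e>\tau$, or $v_i$ if there is no such $e$.

The root `rec.root` is $R_{i-1}$ or $R_i$, and `now.root` is $R_{i'}$ for some $i'\ge i$. By Lemma 13(3) and stability, Lines 23 and 24 behave as they would sequentially in those two states.

Suppose $e$ exists. Then $(t_e,v_{e-1})$ is stored, and it is the first pair with key greater than $\tau$. Every earlier pair comes from a version below $e$ and so belongs to `rec.root`. Line 23 therefore finds the position of this pair, and Line 24 returns $v_{e-1}$.

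Suppose $e$ does not exist. If Line 24 returns, it has found the first pair with key greater than $\tau$, which is $(t_{i+1},v_i)$. Otherwise Line 25 returns $v_i$. Both responses are correct.

***Time and Space.*** By Lemma 13(1) and Theorem 4, every simulation takes $O(1)$ steps and every log has $O(1)$ entries. Hence all lines except Line 23 take constant time.

Each key of `rec.root` that exceeds $\tau$ belongs to a `vCAS` linearized between the snapshot and the read of `H` on Line 21. Thus $d\le k$. The last key is at most the clock value at that read, and each clock increment linearizes a different `takeSnapshot`. Thus $D\le\Delta$, and Line 23 takes $O(\Phi(k,\Delta))$ steps.

Each version causes $O(1)$ successful wide CASes, and the index allocates linear space. Failed attempts give their memory back. ∎

## B Proofs for the Search Structures

We use two published results.

- The position $\operatorname{msb}(z)$ of the highest set bit of a word can be computed in $O(1)$ steps [FW93].
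- A static dictionary on $n$ keys, with associated data, $O(n)$ space and $O(1)$ worst-case lookup, can be built deterministically in $O(n\log n)$ steps [HMP01].

Both use constants that depend only on $w$. We apply them also to $O(w)$-bit words, which can be simulated with constant overhead.

### B.1 Proof of Lemma 5

Let the keys be $y_1<\dots<y_r$. In their compacted binary trie, each branching node tests one bit position. Let $\operatorname{blind}(z)$ be the index of the leaf reached by following the bits of $z$ at those positions. Let $B_j$ be the set of positions at which the path to $y_j$ turns right. Then
$$\operatorname{blind}(z)=\max\{j: z\text{ has a 1 at every position of }B_j\}.\tag{2}$$
Indeed, the leaf reached satisfies the condition, and the path to any later leaf turns right at a node where $z$ has a $0$.

***Rank.*** Compute $j=\operatorname{blind}(z)$. If $y_j=z$, return $j$. Otherwise let $\beta=\operatorname{msb}(z\oplus y_j)$. The keys that agree with $z$ above position $\beta$ form a subtree. They all differ from $z$ at $\beta$, since otherwise the search would have tested that bit and followed $z$.

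So $z$ lies immediately before or immediately after this subtree, according to its bit $\beta$. Set bits $\beta,\dots,0$ of $z$ all to $0$ or all to $1$, respectively. A second blind search finds the first or last leaf of the subtree, which gives the rank.

***Append.*** For a new key $y_{r+1}$, let $\beta=\operatorname{msb}(y_r\oplus y_{r+1})$. The trie gains a node testing $\beta$, with the new leaf as its right child. The old sets $B_j$ do not change.

Clear bits $\beta,\dots,0$ of $y_{r+1}$ and run a blind search in the old trie. It returns the leftmost leaf $j$ below the new node, and $B_{r+1}=B_j\cup\{\beta\}$. For the first key, $B_1=\emptyset$.

***Representation.*** Let $P=\lfloor w^{1/4}\rfloor$. A *row* has fields numbered $1,\dots,P$, each of $P+1$ bits. The constant $E[\beta]$ is the row in which field $\pi$ has a single $1$, at position $\beta\bmod\pi$. The summary contains $r$ and four words:

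- the mask $M$ of all tested positions;
- the OR, $U$, of $E[\beta]$ over $\beta\in M$;
- a row $C$ whose field $\pi$ is zero exactly when the positions in $M$ are distinct modulo $\pi$;
- a word $W$ of $r$ rows, whose $j$th row is the OR of $E[\beta]$ over $\beta\in B_j$.

These fit because $fP(P+1)\le w$. When a position $\beta\notin M$ is added, we OR $U\wedge E[\beta]$ into $C$, and then update $U$ and $M$. Row $r+1$ of $W$ is row $j$ ORed with $E[\beta]$.

It remains to evaluate (2) in constant time. The differences between positions in $M$ have at most $f^2\log w$ prime factors in total. The interval $(f,P]$ contains more primes than that, so some field $\pi>f$ of $C$ is zero. The top bit of each field is unused. We can therefore find the last zero field by subtracting $C$ from the mask of top bits, masking, and taking msb.

Now compute $s=(M\wedge\neg z)\bmod(2^\pi-1)$. The mask $M$ has fewer than $\pi$ positions, and they are distinct modulo $\pi$. So the set bits of $s$ are exactly the residues of the positions of $M$ at which $z$ is $0$.

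Shift $s$ into field $\pi$, copy it to all rows with one multiplication, and AND the result with $W$. By (2), $\operatorname{blind}(z)$ is the last zero row among the first $r$. The same subtraction finds it. ∎

### B.2 Proof of Lemma 6

Put $x=\log_w n$, $y=\ell/\log w$, $X=\lg x$, $Y=\lg y$ and $\rho=Y/X\ge1$. A fusion tree achieves $O(1+x)$, so it suffices to achieve $O(Y/\lg\rho)$ and use the better structure. Let $h=\lceil4\sqrt\rho\rceil$, so that $4\le h\le w$.

The structure is recursive. A subproblem has $\nu$ keys of $\lambda$ bits. If $\nu\le w^{8h}$, we use a fusion tree, with query time $O(h)$.

Otherwise let $q=\lfloor\nu^{1/(8h)}\rfloor\ge w$. Call every $\lceil\nu/q\rceil$th key a *sample*. There are at most $q$ samples, and a run of consecutive keys without a sample has at most $\nu/q$ keys. After padding with leading zeros, view each key as $h$ characters of $b=\lceil\lambda/h\rceil$ bits.

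***Matching the Samples.*** We first show how to find, in constant time, the longest character prefix that a query $z$ shares with a sample.

The samples contain at most $qh\le q^2$ distinct characters. Their pairwise differences have at most $q^5$ prime factors in total. So some modulus $2\le\pi\le q^6$ separates all these characters, and exhaustive search finds one in $O(q^{10})$ steps. Let $s=\lceil\log\pi\rceil+1$, so that $2\pi\le2^s\le q^7$.

If $s\ge b$, let $\eta$ be the identity on characters. Otherwise put
$$a=\lceil2^{b+s}/\pi\rceil,\qquad \eta(c)=\left\lfloor (ac\bmod2^{b+s})/2^b\right\rfloor .$$
The number $ac/2^{b+s}-c/\pi$ lies in $[0,2^{-s})$. If $\eta(c)=\eta(c')$, then $(c-c')/\pi$ is at distance less than $2^{1-s}\le1/\pi$ from an integer, so $\pi$ divides $c-c'$. Hence $\eta$ is injective on the sample characters.

Since $ac<2^{3b}$, one multiplication and some masks and shifts apply $\eta$ in place to every third character. Three rounds apply it to all of $z$.

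There are at most $q^{7h}$ possible results. For each one, a dictionary stores a sample whose image shares the longest character prefix with that result. Computing the entries takes $O(q^{7h+2})=O(\nu)$ steps.

Let $g$ be the sample returned for $z$. Suppose a sample $g'$ agrees with $z$ on its first $j$ characters. Then the images of $g$, $z$ and $g'$ agree on their first $j$ characters. By injectivity, $g$ and $g'$ agree on them too. So $g$ has the longest true match, and $\operatorname{msb}(z\oplus g)$ gives its length when $z\ne g$.

***The Recursion.*** A second dictionary maps each character prefix of a key to its interval of ranks. For each proper prefix $u$ of a sample, including the empty prefix, we create two kinds of subproblem.

- A *length subproblem* contains the characters $c$ for which $uc$ is a prefix of a key. An accompanying array gives the rank boundaries of these prefixes.
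- For each such $c$ where $uc$ is not a prefix of a sample, a *size subproblem* contains the keys with prefix $uc$. It has at most $\nu/q$ keys.

A query finds its longest match $u$ with a sample. If $u=z$, the dictionary gives the rank. Otherwise let $c$ be the next character of $z$. If $uc$ is a prefix of a key, we recurse in its size subproblem and add the offset. If not, we find the rank of $c$ in the length subproblem of $u$, and the array gives the rank of $z$. Each level takes $O(1)$ steps.

***Analysis.*** Outside the base case, $\lambda\ge\log\nu>8h\log w$. A length step thus multiplies $\lambda$ by at most $2/h\le h^{-1/2}$, so a path contains $O(1+Y/\log h)$ length steps.

A size step multiplies $\log\nu$ by at most $1-1/(16h)$, so a path contains $O(hX)$ size steps. Neither kind of step increases $\lambda$ or $\nu$.

Since $hX=O(Y/\sqrt\rho)$, both the depth and the query time are $O(Y/\lg\rho)$. In particular, the depth is $O(\log w)$.

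The size subproblems of a node are disjoint, so they contain at most $\nu$ keys in total. The length subproblems contain one character for each size subproblem and at most $qh\le\nu$ others. The total number of keys therefore at most triples from one level to the next, and it is $nw^{O(1)}$ over the whole recursion. Each node needs $w^{O(1)}$ time and space per key. ∎

## C Proof of Theorem 9

In *colored predecessor search* $P(n,\ell)$, the input is a set of $n$ keys of $\ell$ bits, each red or blue. A query $z$ asks for the color of the largest key that is at most $z$.

In $\bigoplus^mP(n,\ell)$ there are $m$ inputs, and a query also names one of them. A distribution on input-query pairs for $P(n,\ell)$ induces one for this problem. The inputs are independent, the name is uniform, and the query is drawn conditionally on the named input.

Fix a space bound of $S\le2^w$ words, and assume that queries fit in a word. Following [PT06], a deterministic cell-probe structure may *publish* some bits, which queries read for free. Before making any probe, a query may reject. If it does not reject, it must answer correctly.

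Call $(m,n,\ell)$ *$(\delta,B,T)$-easy* if, for every distribution for $P(n,\ell)$, some structure for $\bigoplus^mP(n,\ell)$ uses at most $S$ words, $B$ published bits and $T$ probes, and answers with probability at least $\delta$.

**Fact 14** ([PT06]; part (a) composes Lemmas 1–3, and part (b) is Lemma 4). *There is a constant $C\ge1$ such that the following hold for positive integers $h\le w$ and $t$.*

*(a) If $(m,\,nt,\,h(\ell+\lceil\lg t\rceil))$ is $(\delta,\,(\delta/h)^3m/C,\,T)$-easy, then $(mt,n,\ell)$ is $(\delta/(4h),\,Cw^2m(S/m)^{1/h},\,T-1)$-easy.*

*(b) If $B<\delta m$, then $(m,1,1)$ is not $(\delta,B,0)$-easy.*

Section 1.5 of [PT06] points out that these techniques give direct-sum bounds. We derive the form that we need, in which the number of inputs can far exceed their size.

**Lemma 15.** *For each constant $c\ge0$ there is an $\varepsilon>0$ with the following property. Let $w$ be large, let $k\le\Delta\le2^{w/4}$, and suppose $T=\lfloor\varepsilon(\Phi(k,\Delta)-1)\rfloor\ge1$. Then, for some $n\le k$ and $\ell\le\log\Delta$, no deterministic structure of $\Delta nw^c$ words solves $\bigoplus^\Delta P(n,\ell)$ with $T$ probes.*

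*Proof.* Take $x,y$ from the definition of $\Phi$. Put $X=\lg x$, $Y=\lg y$, $\rho=Y/X\ge1$, $h=\lceil2\rho^2\rceil$ and $A=w^{c+15}$. We have $T\le\varepsilon x$, $T\le\varepsilon Y/\lg\rho$ and $y\ge x\ge1/\varepsilon$.

Set $n_T=\ell_T=1$. For $i=T-1,\dots,0$, set
$$t_i=\lceil A^2n_{i+1}^{2/h}\rceil,\qquad n_i=t_in_{i+1},\qquad \ell_i=h(\ell_{i+1}+\lceil\lg t_i\rceil).$$
We take $n=n_0$ and $\ell=\ell_0$. The hidden constants below do not depend on $\varepsilon$.

***The Instance Fits.*** We have $\log_wn_i\le(1+2/h)\log_wn_{i+1}+O(1)$, so $\log_wn_0=O(Te^{2T/h})$. Also $T/h\le\varepsilon X/\rho$. There are two cases.

- If $X\le\rho$, then $\log_wn_0=O(T)=O(\varepsilon x)$.
- If $X>\rho$, then $T\le\varepsilon X^2$, and $e^{2T/h}\le\sqrt{x+2}$ for small $\varepsilon$. Again $\log_wn_0=O(\varepsilon x)$.

Thus $n_0\le k$ for small $\varepsilon$. Next, $\ell_0\le3h^T\log n_0$. Since $\log h=O(\lg\rho)$,
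$$\ell_0/\log w\le h^{O(T)}\le2^{O(\varepsilon Y)}\le y .$$
Hence $h^T\le\ell_0\le\log\Delta\le w$.

***Eliminating the Probes.*** Let $S=\Delta n_0w^c$, $m_i=\Delta n_0/n_i$ and $\delta_i=(4h)^{-i}$. Then $S\le2^w$, and all queries fit in a word. Suppose the structure exists. We claim that $(m_i,n_i,\ell_i)$ is $(\delta_i,(\delta_i/h)^3m_i/C,T-i)$-easy for each $i\le T$. The assumed structure gives the case $i=0$.

Since $h\ge2$, the choice of $t_i$ gives $n_i^{1/h}\le t_i^{1/2}n_{i+1}^{1/h}\le t_i/A$. Also $h/\delta_{i+1}\le h^{4T}\le w^4$. Applying Fact 14(a) to case $i$ leaves at most
$$Cw^2m_i(n_iw^c)^{1/h}\le Cw^{-13}m_{i+1}\le(\delta_{i+1}/h)^3m_{i+1}/C$$
published bits, provided $w\ge C^2$. This proves case $i+1$. The case $i=T$ contradicts Fact 14(b). ∎

*Proof of Theorem 9.* If $k>\Delta$, then $\Phi(k,\Delta)=\Theta(\Phi(\Delta,\Delta))$, so assume $k\le\Delta$. Apply Lemma 15 with constant $c+1$. If $T=0$, the claimed bound is a constant and there is nothing to prove.

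Otherwise take an input to $\bigoplus^\Delta P(n,\ell)$. Create one object for each of its $\Delta$ sets. For $t=0,\dots,\Delta-1$, do the following.

1. For each set containing $t$, use `vCAS` to store $t$ and its color in that set's object.
2. Take a snapshot. If $\Delta\le p$, use a different process for each snapshot.

Reading object $i$ in snapshot $t$ answers query $t$ on set $i$. Each object receives $n\le k$ updates.

The execution has $O(\Delta n)$ operations, so it modifies $O(\Delta nw^c)$ words, shared or private. Store their addresses and final contents in a static dictionary. Also store the object references, the handles, and the final registers of the process that took each snapshot. The total is at most $\Delta nw^{c+1}$ words.

A cell-probe query can now simulate `readSnapshot` by the process that took the snapshot, using $O(1)$ probes per step. A word absent from the dictionary has its initial content, which does not depend on the input.

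If all these reads took at most $Q$ steps on all inputs, we would solve $\bigoplus^\Delta P(n,\ell)$ with $O(Q)$ probes. Lemma 15 gives $Q=\Omega(T)=\Omega(\Phi(k,\Delta))$. ∎

## D Proof of Theorem 10

Each object indexes only its recent history. Before discarding older history, it saves the answer for each process that still needs one.

***Announcing Handles.*** We use the atomic copy idea of [BlW20]. Each process $q$ has a register `Ann[q]`, initially $0$, which holds a timestamp or a marker. Markers carry sequence numbers and are never reused.

The routine `resolve(q)` reads `Ann[q]`. If it sees a marker, it reads the clock and tries to CAS that value over the marker. It then rereads and returns `Ann[q]`.

To take a snapshot, $q$ stores a fresh marker, obtains $\tau$ from `resolve(q)`, executes `CAS(clock,τ,τ+1)`, and returns $\tau$. The value $\tau$ was read from the clock after the marker was stored. The increment from $\tau$ to $\tau+1$ therefore still lies within the operation, and it remains the linearization point.

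**Observation 16.** *Suppose $q$ obtains handle $\tau$. A call of `resolve(q)` returns $\tau$ if it starts when the clock exceeds $\tau$ and ends before $q$ begins its next `takeSnapshot`.*

Indeed, the marker was stored before the call began. Throughout the call, `Ann[q]` holds that marker or $\tau$, and the marker is gone by the final read.

***Phases.*** Let $N=p\lceil\Psi\rceil=O(p^2)$. Searching an index of at most $N$ pairs takes $O(\Phi(N,2^w))=O(\Psi)$ steps.

Divide the stored pairs of an object into phases $1,2,\dots$ of $N$ pairs each. Let $z_j$ be the last key of phase $j$, with $z_j=-1$ for $j\le0$. Phase $j$ has its own index $I_j$, which allocates from region $j\bmod3$ of three fixed regions of $O(N)$ cells. The object also has an array `Ans` of $p$ payloads, stored in index cells.

A root is *in phase $j$* if its last pair belongs to that phase. It then contains $j$, the roots of $I_j$ and $I_{j-1}$, the keys $z_{j-1}$ and $z_{j-2}$, and an allocation pointer. It also contains the registers of two background jobs, which run during the appends of phase $j$.

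1. If $j\ge2$, call `resolve(q)` for each $q$. If the result is a timestamp $a\in[z_{j-2},z_{j-1})$, find the first key greater than $a$ in $I_{j-1}$ and write its payload to `Ans[q]`.
2. If $j\ge3$, write zeros throughout the region of $I_{j-2}$, ready for $I_{j+1}$.

Both jobs take $O(N)$ steps. Each of the $N$ appends runs $O(1)$ of these steps, so the jobs finish within the phase.

A call of `resolve` is executed directly on shared memory, within a single append. All other writes go through the log and receive new stamps, including the writes of zeros. Lemmas 12 and 13 continue to hold, with the results of `resolve` treated as inputs to the simulated append. The proofs for `vRead` and `vCAS` are unchanged.

***Reading a Snapshot.*** Process $q$ executes Lines 21 and 22. If `now.root` has no key greater than $\tau$, it returns `rec.val`.

Otherwise let $j$ be the phase of `now.root`, and let $i$ be the phase containing the first key greater than $\tau$. Comparing $\tau$ with $z_{j-1}$ and $z_{j-2}$ distinguishes the following cases.

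- If $i\le j-2$, return `Ans[q]`.
- If $i\in\{j-1,j\}$, search $I_i$ and return the payload of that key. After each cell read, reread `H`. If its root is in phase $i+2$ or later, abandon the search and return `Ans[q]`.

This takes $O(\Psi)$ steps.

***Correctness.*** As in Appendix A, the correct response is the payload of the first key greater than $\tau$, or `rec.val` if `now.root` has no such key.

A cell read that passes the test precedes the publication of every log of phase $i+2$. The region of $I_i$ has therefore not begun to be cleared. By stability, a search that completes is correct.

Suppose instead that $q$ returns `Ans[q]`. It has seen a root in phase $i+2$ or later. By Lemma 13(2), all writes of phase $i+1$ have taken effect.

The committed call of `resolve(q)` in phase $i+1$ began after $z_i>\tau$ was read from the clock. By Observation 16 it returned $\tau$, which lies in $[z_{i-1},z_i)$. Job 1 therefore wrote the correct payload to `Ans[q]`.

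Any later phase that could write `Ans[q]` before $q$ finishes reading it also obtained $\tau$ from `resolve(q)`. Since $\tau<z_i$, that phase makes no such write. The response is correct.

***Space.*** Each object uses $O(N)$ wide registers, and the camera uses $O(p)$. The total is $O(mp\Psi)$ CAS objects of $O(w)$ bits. With single-word CAS, the wide registers of Section 3.1 give the same time bounds, though not this space bound. ∎
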